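# The Limits of Optimal Menus: A Tight Logarithmic Approximation for Gains from Trade in Multi-Parameter Bilateral Trade

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gains from trade (GFT) between a buyer and a seller who can exchange at most one of many items. Types are finitely supported and independent across the two traders, but may be correlated across items. In the random-offerer mechanism, a fair coin selects one trader, who posts her profit-maximizing menu of lotteries. With a single item, this mechanism obtains a $1/e$ fraction of first-best GFT [BWZ26]. We show that the $1/e$ guarantee survives when *either* trader is single-parameter, whatever the other's types are. When neither is, no constant guarantee exists, even if each trader has only five real parameters. With at most $n$ types per trader, the worst-case fraction is $\Theta(1/\log n)$. The logarithmic loss occurs already for a unit-demand buyer and an additive seller. Our guarantees couple Markov chains arising from the duals of the two offering problems. Our hard instances use private compatibility requirements to make independent traders correlated whenever they can trade.

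## 1 Introduction

Parties to a trade often have to agree on what is traded as well as on the price. A natural procedure lets one party post a menu from which the other chooses. The *random-offerer mechanism* assigns these roles by a fair coin. It is Bayesian incentive compatible (BIC), interim individually rational (IR), and strongly budget balanced. No mechanism with these properties always attains the *first best* $\mathrm{FB}$, the expected surplus of the efficient trade [MS83].

For a single item, Deng et al. [DMSW22] proved that the random offerer obtains a constant fraction of $\mathrm{FB}$. After improvements by Fei [Fei22] and Jo [Jo26], Bei, Wu, and Zhou [BWZ26] reached $1/e$, even in single-parameter matching markets. They proved
$$\mathrm{FB}\le \frac e2\,(\mathrm{OPT}_S+\mathrm{OPT}_B),\tag{1}$$
where $\mathrm{OPT}_S$ and $\mathrm{OPT}_B$ are the optimal expected profits of the two sides when each makes the offer. Their proof rescales one quantile on each side, and they ask whether similar arguments reach multi-parameter markets.

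Two results suggest that (1) should extend, perhaps with another constant. Rubinstein, Tan, and Zhou [RTZ26] obtain a $1/44$ fraction for an additive seller and an XOS buyer, assuming independence across items. Bergemann et al. [BCW+26] show that, without this assumption, some BIC, interim-IR, budget-balanced mechanism obtains $\mathrm{FB}/2$ in additive markets with downward-closed constraints. The recognized obstacle for offering mechanisms has been that optimal menus are hard to describe or approximate.

We set that obstacle aside by granting both traders exactly optimal menus, and ask: *whose single-parameter structure does (1) actually need?* Either trader's is enough. If both lack it, (1) fails with every constant.

### 1.1 Our Results

Throughout, types are finitely supported and independent across traders. An offer is a menu of priced lotteries from which only the responder chooses.

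**Theorem 1.1 (Main theorem, informal).** *With at most $n$ types per trader, the worst-case fraction of first-best GFT obtained by the random offerer is $\Theta(1/\log n)$. With no bound on the numbers of types and items, the fraction can be arbitrarily small even when each trader's types lie in a five-dimensional affine space.*

The formal statements are Theorems 3.2 and 4.1. In the hard instances both offering mechanisms fail, so biasing the coin does not help. The logarithmic loss persists for a unit-demand buyer and an additive seller who may trade any bundle (Corollary 4.7). Item independence therefore cannot be dropped from a guarantee like that of [RTZ26].

The random offerer also obtains no constant fraction of the *second best*, the largest GFT of a BIC, interim-IR, budget-balanced mechanism (Corollary 4.6). In single-parameter markets it obtains one half [BCWZ17].

**Theorem 1.2 (One single-parameter trader, informal).** *If one trader's values or costs are nondecreasing affine functions of one private number, then (1) holds for every type distribution of the other trader.*

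The constant in (1) is thus unchanged, and it is optimal already for one item.

### 1.2 Technical overview

**From profits to Markov chains.** Following [BCW+26], we read a dual solution as a Markov chain on types. The second-best program has one chain per trader. An offering problem has a separate chain *for each type of the offerer*, and this dependence is the main difficulty.

If the seller is single-parameter, one seller chain serves all buyer types. We sample its path first and run the buyer's chain against that path in reverse time. This recovers the complementary scales of [BWZ26]. In general, we run the two chains in succession and compare the four pairs of initial and final types. A trader with $n$ types can concentrate one of these pairs by a factor of at most $n$, which gives the logarithm.

**Correlation from independent requirements.** In the hard instances, an item is a string of binary attributes. Each trader has a price level and insists on particular values of some attributes. The probability that two traders are compatible depends on which attributes both leave free. We arrange that each trader, among her compatible partners, faces an almost equal-revenue distribution of surplus starting at her own price level.

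**Lotteries and dimension.** Requirements can be enforced by quadratic penalties with five private coefficients. Unequal penalties, however, could let an offerer screen types by mixing an unwanted item into a lottery. We prevent this by giving each attribute its own scale, shared by both traders.

**From profit to GFT.** Finally, we add one rare, extreme type on each side. Every optimal menu of an ordinary trader then serves only the rare type.

### 1.3 Other related work

**Single-item bounds.** For one item, the random offerer's worst-case fraction is below $0.436944$ [SC26]. Babaioff et al. [BRTW26] brought the comparison of first best with one-sided profits to matching markets.

**Multi-dimensional markets.** Cai et al. [CGMZ21] approximate the second best for a constrained-additive buyer and single-item sellers with independent items. Under correlation across items, lotteries can earn unboundedly more than item prices [BCKW10, HN19]. A bound on simple pricing would therefore not imply Theorem 1.1.

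**Technical connections.** We use the duality framework of Cai, Devanur, and Weinberg [CDW16]. The Markov-chain interpretation and the density bound (2) are due to [BCW+26]. The weights $h$ and $1-h$ in Section 3.1 come from [BWZ26]. The hashing in Lemma 4.3 is a version of the known constant-size adjacency sketches for hypercubes [Har20].

## 2 Preliminaries

### 2.1 Model and notation

Let $Z$ be a finite set of items, at most one of which is traded. An item may stand for a bundle, so arbitrary bundle valuations are covered. The buyer's type $v\in\mathbb R^Z$ and the seller's type $c\in\mathbb R^Z$ are independent, with finite supports $V,C$ and mass functions $f,g$. Utilities are quasilinear. No trade is denoted by $\varnothing$, and every vector is zero at $\varnothing$. Set
$$W(u):=\max_{z\in Z\cup\{\varnothing\}}u(z),\qquad \mathrm{FB}:=\mathbb E[W(v-c)].$$

Adding one constant to all item values and costs only shifts prices, so all our instances can be made nonnegative. The map $(v,c)\mapsto(-c,-v)$ exchanges the traders' roles.

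A trader's *dimension* is the affine dimension of her support. She is *single-parameter* if her types have the form $\bar u+\tau\hat u$, where $\tau\in\mathbb R$ is private and $\bar u$ and $\hat u\ge0$ are fixed vectors.

### 2.2 One-sided benchmarks

A lottery is a vector $q\in\mathbb R_{\ge0}^Z$ with $|q|:=\sum_zq(z)\le1$. A menu is a finite set of priced lotteries that includes no trade at price zero. The responder picks a best entry, breaking ties in the offerer's favor.

Write $q_v$ and $U_v$ for the lottery and the utility of buyer type $v$. The optimal profit of seller type $c$ is
$$\pi_S(c):=\max\Big\{\sum_vf(v)\big((v-c)\cdot q_v-U_v\big)\ :\ U_v\ge0,\ \ U_{v'}\ge U_v+(v'-v)\cdot q_v\ \ \forall v,v'\Big\}.$$
Define $\pi_B(v)$ symmetrically, and put $\mathrm{OPT}_S:=\mathbb E[\pi_S(c)]$ and $\mathrm{OPT}_B:=\mathbb E[\pi_B(v)]$. For one item these are the bilateral benchmarks of [BWZ26].

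Let $\mathcal M$ denote the random-offerer mechanism with any choice of optimal menus. The responder's utility is nonnegative, so
$$\mathbb E[\mathrm{GFT}(\mathcal M)]\ge\tfrac12(\mathrm{OPT}_S+\mathrm{OPT}_B).$$

**Dual chains.** A matrix $A$ indexed by $V$ is an *admissible generator* if its off-diagonal entries are nonnegative, its rows sum to zero, and $fA\le f$ coordinatewise. Its *virtual type* is $\phi(v):=v-\sum_{v'}A(v,v')v'$. The continuous-time chain $(v_t)$ with generator $A$ satisfies
$$fe^{tA}\le e^tf,\tag{2}$$
$$\tfrac{d}{dt}\mathbb E[v_t]=\mathbb E[v_t-\phi(v_t)].\tag{3}$$
Inequality (2) follows from $\frac{d}{dt}fe^{tA}=fAe^{tA}\le fe^{tA}$. Equation (3) is the forward equation and holds from any initial state.

Both facts extend to chains that switch among admissible generators at finitely many fixed times, with (3) holding between switches. For the seller we use $g$ in place of $f$, and write $B$ and $\psi$ for $A$ and $\phi$.

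**Proposition 2.1.**

(i) *There are admissible generators $A^c$ for $c\in C$ and $B^v$ for $v\in V$ whose virtual types satisfy*
$$\pi_S(c)=\mathbb E_v[W(\phi^c(v)-c)],\qquad \pi_B(v)=\mathbb E_c[W(v-\psi^v(c))].$$

(ii) *If the seller is single-parameter, there is one admissible generator $B$ with $\pi_B(v)\ge\mathbb E_c[W(v-\psi(c))]$ for every $v$.*

Part (i) is linear programming duality, and part (ii) restates Myerson's ironing [Mye81]. Appendix A proves both.

## 3 Approximation Guarantees

**Theorem 3.1 (One single-parameter trader).** *If at least one trader is single-parameter, then (1) holds. Hence $\mathbb E[\mathrm{GFT}(\mathcal M)]\ge\mathrm{FB}/e$.*

**Theorem 3.2 (Few types).** *If at least one trader has at most $n$ types, then*
$$\mathrm{FB}\le2\ln(4n)\,(\mathrm{OPT}_S+\mathrm{OPT}_B).$$
*Hence $\mathbb E[\mathrm{GFT}(\mathcal M)]\ge\mathrm{FB}/(4\ln(4n))$.*

### 3.1 One single-parameter trader

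*Proof of Theorem 3.1.* By symmetry, assume that the seller is single-parameter, and take $B$ from Proposition 2.1(ii). Draw $(v_0,c_0)\sim f\otimes g$, and let $z$ attain $W(v_0-c_0)$.

First run the seller's chain $(c_s)_{0\le s\le1}$ from $c_0$. Its whole path is independent of $v_0$. Then run the buyer's chain $(v_h)_{0\le h\le1}$ from $v_0$, using generator $A^{c_{1-h}}$ at time $h$. Write $\phi_h:=\phi^{c_{1-h}}(v_h)$.

Condition on $v_0$ and the seller's path, which almost surely has finitely many jumps. By (3), for almost every $h$,
$$\tfrac{d}{dh}\big[(1-h)\mathbb E[v_h]\big]=-\mathbb E[(1-h)\phi_h+hv_h].$$
Integrating gives
$$v_0=\int_0^1\mathbb E[(1-h)\phi_h+hv_h]\,dh.$$
The same calculation for the seller, conditional on $(v_0,c_0)$ and with $s=1-h$, gives
$$c_0=\int_0^1\mathbb E[(1-h)c_{1-h}+h\psi(c_{1-h})]\,dh.$$

Under both conditionings $z$ is fixed. Evaluating at $z$, taking expectations, and subtracting yields
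$$\mathrm{FB}\le\int_0^1\mathbb E\big[(1-h)\,W(\phi_h-c_{1-h})+h\,W(v_h-\psi(c_{1-h}))\big]\,dh.$$

Conditional on the seller's path alone, $v_0$ has law $f$, so $v_h$ has law at most $e^hf$ by (2). The law of $c_{1-h}$ is at most $e^{1-h}g$. Thus $(v_h,c_{1-h})$ has law at most $e\cdot f\otimes g$. Since $W\ge0$, Proposition 2.1 bounds the integrand by $e\big((1-h)\mathrm{OPT}_S+h\,\mathrm{OPT}_B\big)$. Integrating proves (1). ∎

**Remark 3.3.** The single-item instances of [BWZ26, Section 4.1], with values rounded down and costs rounded up to a fine grid, show that $e/2$ is optimal in (1).

If a trader has dimension one but $\hat u$ has mixed signs, split $Z$ by the sign of $\hat u(z)$. Theorem 3.1 applies to each part, and removing items cannot raise an optimal profit. So $\mathcal M$ still obtains $\mathrm{FB}/(2e)$.

### 3.2 A trader with few types

We first show that a dual chain makes the surplus of a fixed item grow exponentially, up to an error controlled by profit.

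**Lemma 3.4.** *Let $(v,c,z)$ be random, with $z\in Z\cup\{\varnothing\}$ and the law of $(v,c)$ at most $\rho\,f\otimes g$. Given this triple, run the chain with generator $A^c$ from $v$. Then $(v_t,c)$ has law at most $\rho e^tf\otimes g$, and*
$$e^{-t}\,\mathbb E[(v_t-c)(z)]\ge\mathbb E[(v-c)(z)]-\rho t\,\mathrm{OPT}_S.$$
*The symmetric statement holds for $B^v$ and $\mathrm{OPT}_B$.*

*Proof.* The first claim is (2), applied for each $c$. Put $m(t):=\mathbb E[(v_t-c)(z)]$. By (3), the first claim, and Proposition 2.1(i),
$$m'(t)=m(t)-\mathbb E[(\phi^c(v_t)-c)(z)]\ge m(t)-\rho e^t\,\mathrm{OPT}_S.$$
Multiply by $e^{-t}$ and integrate. ∎

*Proof of Theorem 3.2.* By symmetry, assume $|V|\le n$. Draw $(v,c)\sim f\otimes g$, and let $z$ attain $W(v-c)$. Run $B^v$ from $c$ for time $s$, reaching $c'$. Then run $A^{c'}$ from $v$ for time $t$, reaching $v'$. Applying Lemma 3.4 with $\rho=1$ and then with $\rho=e^s$ gives
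$$\mathbb E[(v'-c')(z)]\ge e^{s+t}\big(\mathrm{FB}-s\,\mathrm{OPT}_B-t\,\mathrm{OPT}_S\big).\tag{4}$$

The pair $(v,c')$ has law at most $e^sf\otimes g$. For the pair $(v',c)$, observe that (2) implies $f(x)e^{tA}(x,x')\le e^tf(x')$ for every admissible $A$ and all $x,x'\in V$. Therefore
$$\Pr[v'=x',c=y]=g(y)\sum_{x\in V}\sum_{y'\in C}e^{sB^x}(y,y')\,f(x)\,e^{tA^{y'}}(x,x')\le ne^tf(x')g(y).$$

Now $v'-c'=(v-c')+(v'-c)-(v-c)$ and $(v-c)(z)\ge0$. Hence the left side of (4) is at most $(e^s+ne^t)\,\mathrm{FB}$, and
$$(1-e^{-t}-ne^{-s})\,\mathrm{FB}\le s\,\mathrm{OPT}_B+t\,\mathrm{OPT}_S.$$
Take $t=\ln4$ and $s=\ln(4n)$. ∎

## 4 Tight Logarithmic Upper Bound

**Theorem 4.1 (Hard instances).** *For every integer $L\ge1$, there are two instances with $\mathrm{FB}>0$ in which seller offering and buyer offering each obtain expected GFT at most $90\,\mathrm{FB}/L$, for every choice of optimal menus.*

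(i) *The first has $2^{98L}$ items and at most $2^{98L}$ types per trader.*

(ii) *In the second, both traders have dimension at most five.*

Taking $L=\lfloor(\log_2n)/98\rfloor$ in (i) shows that Theorem 3.2 is tight up to a constant factor.

We describe a template with a large profit gap and realize it in two ways. We then convert the profit gap into a GFT gap. The profit bound for the template is proved last.

### 4.1 A hypercube building block

**Classes.** Index the coordinates of $\{0,1\}^L$ by $0,\dots,L-1$. Call $(a,b)$ an *arc of level $k$* if $a$ is obtained from $b$ by changing coordinate $k$ from $0$ to $1$. For an integer $m$, let
$$\Omega_m:=\Big\{a\in\{0,1\}^L:\ m\le\sum_kka_k<m+L\Big\}.$$

Each point belongs to $L$ of these sets, and each arc of level $k$ is contained in $L-k$ of them. Summing over $m$ counts $L2^L$ points and $2^{L-2}L(L+1)$ arcs. So some nonempty $\Omega=\Omega_m$ contains at least $L|\Omega|/4$ arcs.

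Fix this $\Omega$ and call its elements *classes*. For an integer $r\ge1$, set
$$R:=2^r,\qquad \ell(a):=\sum_kka_k-m\in[0,L),\qquad w(a):=\sum_ka_kR^k\in[0,R^L).$$
On an arc of level $k$, we have $\ell(a)-\ell(b)=k$ and $w(a)-w(b)=R^k$.

**Attributes.** The items are $Z=\{0,1\}^N$, whose coordinates we call attributes. We require sets $I_a,J_b\subseteq\{1,\dots,N\}$ for $a,b\in\Omega$, and constants $D_B,D_S$, such that:

- **(A1)** $|I_a|=D_B-r\ell(a)$ and $|J_b|=D_S+r\ell(b)$.
- **(A2)** $I_a\cap J_b=\varnothing$ if $(a,b)$ is an arc.
- **(A3)** $|I_a\cap J_b|\ge3rL$ if $a$ and $b$ differ in at least two coordinates.

The buyer draws a uniform class $a$ and uniform required values for the attributes outside $I_a$. The items meeting these requirements form a subcube $X$, and we label her type $x=(a,X)$. Independently, the seller draws $y=(b,Y)$ in the same way, using $J_b$. Values and costs are
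$$v_x(z):=w(a)-P_x(z),\qquad c_y(z):=w(b)+P_y(z).$$
The penalties must satisfy:

- **(P1)** Each type's penalty is zero on her subcube and at least $R^L$ outside it.
- **(P2)** Suppose the classes of $x$ and $y$ form an arc and $z\in X\cap Y$. If $x'$ is a type of either trader whose subcube contains $z$, then $P_{x'}\le(R-1)(P_x+P_y)$ at every item.

**Proposition 4.2 (Profit gap).** *Assume (A1)–(A3) and (P1)–(P2), and let $\kappa:=2^{D_B+D_S-N}/|\Omega|$. Then $\mathrm{FB}\ge\kappa L/4$, while $\pi_S(c_y)\le3\kappa$ and $\pi_B(v_x)\le3\kappa$ for all $x$ and $y$.*

### 4.2 Two realizations

**Lemma 4.3 (Few items and types).** *The template can be realized with $r=1$, $N=98L$, and at most $2^{75L}$ types per trader.*

*Proof.* Draw a linear map $h:\mathbb F_2^L\to\mathbb F_2^2$ by sending each basis vector to an independent uniform nonzero element. Let $p_u$ be the probability that a given vector of Hamming weight $u$ maps to zero. Then $p_1=0$ and $p_{u+1}=(1-p_u)/3$. Hence $p_u\le1/3$ for all $u\ge1$, and so $p_u\ge2/9$ for $u\ge2$.

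Take independent copies $h_1,\dots,h_{24L}$. For a vector of weight at least two, let $T$ count the copies that map it to zero. Since $(9/8)^6>2$,
$$\Pr[T<3L]\le2^{3L}\,\mathbb E[2^{-T}]\le2^{3L}(8/9)^{24L}<2^{-L}.$$
By a union bound, we can fix the maps so that $T\ge3L$ for every such vector.

Use the $96L$ attributes in $\{1,\dots,24L\}\times\mathbb F_2^2$ and two further pools of $L$ attributes each.

- Let $I_a$ consist of all pairs $(j,h_j(a))$ and $L-\ell(a)$ attributes from the first pool.
- Let $J_b$ consist of all pairs $(j,h_j(b))$ and $\ell(b)$ attributes from the second pool.

Then $|I_a\cap J_b|$ counts the indices $j$ with $h_j(a+b)=0$, so (A1)–(A3) hold. Each trader has at most $2^L\cdot2^{74L}$ types.

Let every penalty equal $R^L$ outside the type's subcube and zero inside it. In (P2), condition (A2) gives $X\cap Y=\{z\}$. Thus $P_x+P_y\ge R^L\ge P_{x'}$ away from $z$, and $P_{x'}(z)=0$. ∎

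**Lemma 4.4 (Five parameters).** *The template can be realized so that each trader's types lie in an affine space of dimension at most five that is invariant under adding the all-ones vector $\mathbf 1$.*

*Proof.* Set $r:=2L+4$. For each arc $(a,b)\in\Omega^2$, create two new blocks of $3rL$ attributes, and put one in $I_a$ and the other in $J_b$. For every other pair $(a,b)\in\Omega^2$, create one such block and put it in both sets. Finally, add $r(L-\ell(a))$ new attributes to each $I_a$ and $r\ell(b)$ new attributes to each $J_b$. Conditions (A1)–(A3) hold. Moreover, the sets $I_a$ are pairwise disjoint, and so are the sets $J_b$.

Give the classes distinct numbers $\mu(a)\in\{1,\dots,2^L\}$. For an attribute $i$, put $\mu_i:=\mu(a)$ if $i\in I_a$, and $\mu_i:=0$ if no $I_a$ contains $i$. With $\theta:=2^{L+1}+1$, define
$$\sigma(z):=\sum_i\theta^iz_i,\qquad\beta(z):=\sum_i\mu_i\theta^iz_i.$$
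For $x=(a,X)$ and any $z^0\in X$, set
$$F_x(z):=\sum_i(\mu_i-\mu(a))\,\theta^i(z_i-z_i^0)=\beta(z)-\mu(a)\sigma(z)-\xi_x,\qquad P_x:=4R^LF_x^2.$$
The coefficients of the attributes in $I_a$ vanish. So the constant $\xi_x$ does not depend on $z^0$, and $F_x=0$ on $X$. Define $P_y$ in the same way from the sets $J_b$, with the same numbering of attributes.

Suppose $z\notin X$, and let $i$ be the largest attribute at which $z$ violates a requirement of $x$. The $i$th term of $F_x(z)$ has magnitude between $\theta^i$ and $2^L\theta^i$. Later terms vanish. Earlier terms have total magnitude at most $2^L\theta^i/(\theta-1)=\theta^i/2$. Hence
$$R^L\theta^{2i}\le P_x(z)\le R^L\theta^{2i+2}.\tag{5}$$
The same bounds hold for sellers, which proves (P1).

For (P2), all three penalties vanish at $z$. Take $z'\ne z$, and let $i$ be the largest attribute at which they differ. By (A2), at least one of $x,y$ has a requirement at $i$. So (5) gives $P_x(z')+P_y(z')\ge R^L\theta^{2i}$. The item $z'$ violates no requirement of $x'$ above $i$, so $P_{x'}(z')\le R^L\theta^{2i+2}$. Since $\theta^2\le R-1$, condition (P2) follows.

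Expanding the square shows that every buyer type lies in
$$-4R^L\beta^2+\operatorname{span}\{\mathbf 1,\ \sigma,\ \beta,\ \sigma^2,\ \sigma\beta\}.$$
The seller's case is symmetric. ∎

### 4.3 From profits to gains from trade

GFT includes the responder's utility, so a bound on profit does not yet bound GFT. The next lemma closes this gap. It plays the role of the knapsack alternative in [BWZ26], but adds no traders or items.

**Lemma 4.5.** *Suppose $\pi_S(c)\le\Pi$ and $\pi_B(v)\le\Pi$ for all types, where $\Pi>0$. One can add to each side a single type, obtained from an existing one by adding a multiple of $\mathbf 1$, so that:*

- *the first best is at least $0.81$ times its original value; and*
- *each offering mechanism has expected GFT at most $6\Pi$, for every choice of optimal menus.*

*Proof.* Call the original types *ordinary*. Let $\Delta$ be the diameter of $V\cup C$ in the maximum norm. Choose $H>\max\{2\Delta,20\Pi\}$ and set $\varepsilon:=2\Pi/H<0.1$. Fix ordinary types $v^0,c^0$. Give probability $\varepsilon$ to each of
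$$v^*:=v^0+H\mathbf 1,\qquad c^*:=c^0-H\mathbf 1,$$
and multiply the ordinary probabilities by $1-\varepsilon$. The first best retains at least a $(1-\varepsilon)^2$ fraction of its value.

Fix an ordinary seller $c$. By offering only the best item for $(v^*,c)$, priced at its value to $v^*$, she earns $\varepsilon W(v^*-c)$.

Now consider any menu, and let $\alpha$ be the largest $|q_v|$ among ordinary buyers. Suppose $\alpha>0$. Dividing the ordinary buyers' lotteries and utilities by $\alpha$ gives a feasible solution of the original program for $\pi_S(c)$. These buyers therefore contribute at most $\alpha\Pi$ to her profit.

By imitating an ordinary type with $|q_v|=\alpha$, type $v^*$ obtains utility at least $\alpha(H-\Delta)>\alpha H/2$. The seller's total profit is thus strictly less than
$$\alpha\Pi+\varepsilon\big(W(v^*-c)-\alpha H/2\big)=\varepsilon W(v^*-c).$$
So every optimal menu has $\alpha=0$. The same argument applies to an ordinary buyer's menu.

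Consequently, two ordinary types never trade. When $j\in\{1,2\}$ new types are present, the surplus is at most $jH+\Delta\le\frac32jH$. Expected GFT is therefore at most $2\varepsilon\cdot\frac32H=6\Pi$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.5 with $\Pi=3\kappa$ to the instances of Lemmas 4.3 and 4.4. By Proposition 4.2, the new first best is at least $\kappa L/5$, and each offering mechanism obtains at most $18\kappa$. The added types preserve the stated bounds on size and dimension. ∎

**Corollary 4.6.** *In both instances, $\mathcal M$ obtains at most a $180/L$ fraction of second-best GFT.*

*Proof.* By [BCW+26, Theorem 1.1], the second best is at least $\mathrm{FB}/2$ whenever types are independent across agents and finitely supported, values and costs are nonnegative and additive, and feasibility is downward closed. Our instances have this form after a constant shift, with the constraint that at most one item is traded. ∎

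**Corollary 4.7.** *The bound of Theorem 4.1(i) also holds for a unit-demand buyer and an additive seller who may trade arbitrary lotteries over bundles.*

*Proof.* Add a constant $M$ to all item values and costs. Value a bundle by its best item, and let its cost be the sum of the item costs. Keep the generators of Proposition 2.1(i), which the shift does not affect.

Differences between two types of the same trader on any bundle are bounded independently of $M$. Hence every bundle of two or more items has true and virtual surplus at most $-M+O(1)$, which is negative for large $M$.

The Lagrangian bound in Appendix A therefore keeps its value when bundles are allowed. It is strict for any menu under which some type receives such a bundle with positive probability. So neither the optimal menus' outcomes nor the first best changes. ∎

### 4.4 Proof of the profit gap

*Proof of Proposition 4.2.* Fix a seller type $y=(b,Y)$ and a class $a$. Exactly $2^{|J_b\setminus I_a|}$ buyer types of class $a$ have a subcube meeting $Y$. Each has probability $2^{|I_a|-N}/|\Omega|$. By (A1),
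$$\Pr[\text{the buyer has class }a\text{ and }X\cap Y\ne\varnothing]=\kappa R^{\ell(b)-\ell(a)}2^{-|I_a\cap J_b|}.\tag{6}$$
The same formula holds when the buyer's type is fixed and the seller's is random.

**First best.** On an arc of level $k$, the probability in (6) is $\kappa R^{-k}$, and an item in $X\cap Y$ yields surplus $R^k$. Each arc thus contributes at least $\kappa/|\Omega|$ to $\mathrm{FB}$. Summing over arcs gives $\mathrm{FB}\ge\kappa L/4$.

**Types outside the arcs.** Fix $y$ and any menu. By individual rationality, the profit from buyer type $x$ is at most $W(v_x-c_y)$. By (P1), this is zero unless $X$ meets $Y$ and $w(a)>w(b)$.

If $w(a)>w(b)$ and $(a,b)$ is not an arc, then (A3) applies. By (6), all such classes together contribute at most
$$2^L\cdot\kappa R^LR^{-3L}\cdot R^L\le\kappa.$$

**Types on the arcs.** Each remaining type has $X\cap Y=\{z\}$ for some $z\in Y$. It suffices to show that the types associated with one $z$ contribute at most $2\kappa/|Y|$.

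List these types as $x_1,\dots,x_p$, where their arcs have levels $k_1<\dots<k_p$. Put $\gamma_j:=R^{k_j}$. By (6), type $x_j$ has probability $f_j=\kappa/(\gamma_j|Y|)$. In particular,
$$(R-1)\sum_{i>j}f_i\le f_j,\qquad\gamma_j\sum_{i\ge j}f_i\le\frac{2\kappa}{|Y|}.\tag{7}$$

Let $q_j$ and $U_j$ be the lottery and utility of $x_j$, and set
$$\alpha_j:=|q_j|,\qquad d_j:=(P_{x_j}+P_y)\cdot q_j\ge0.$$
The profit from $x_j$ is $\gamma_j\alpha_j-d_j-U_j$. For $i>j$, incentive compatibility and (P2) give
$$U_i\ge U_j+(\gamma_i-\gamma_j)\alpha_j-(P_{x_i}-P_{x_j})\cdot q_j\ge U_j+(\gamma_i-\gamma_j)\alpha_j-(R-1)d_j.\tag{8}$$

Let $\bar\alpha_j:=\max_{i\le j}\alpha_i$ and $\bar\alpha_0:=0$. We claim that
$$U_i\ge\sum_{j<i}\big[(\gamma_{j+1}-\gamma_j)\bar\alpha_j-(R-1)d_j\big].$$
For $i=1$ this is individual rationality. For $i>1$, choose $j<i$ with $\alpha_j=\bar\alpha_{i-1}$, so that $\bar\alpha_j=\dots=\bar\alpha_{i-1}=\alpha_j$. Then combine (8) with the induction hypothesis for $j$ and the nonnegativity of $d_{j+1},\dots,d_{i-1}$.

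Substitute the claim and $\alpha_i\le\bar\alpha_i$ into the profit, and sum by parts. The contribution of $x_1,\dots,x_p$ is at most
$$\sum_j(\bar\alpha_j-\bar\alpha_{j-1})\,\gamma_j\sum_{i\ge j}f_i\ -\ \sum_jd_j\Big(f_j-(R-1)\sum_{i>j}f_i\Big).$$
By (7), the second sum is nonnegative. The first is at most $2\kappa/|Y|$, because the increments of $\bar\alpha$ are nonnegative and sum to at most one. This proves $\pi_S(c_y)\le3\kappa$.

For a fixed buyer $(a,X)$, group the seller types on arcs by their common item with $X$. Those of level $k$ have surplus $R^k$ and probability $\kappa R^{-k}/|X|$. Conditions (A3), (P1), and (P2) apply to both traders, so the same calculation gives $\pi_B(v_x)\le3\kappa$. ∎

## 5 Conclusion

In bilateral trade with independent, finitely supported types, the comparison (1) needs single-parameter structure on only one side. Without it on either side, optimal menus can lose a factor logarithmic in the number of types, and five parameters per trader rule out any constant. A budget-balanced mechanism still recovers half of the first best on these instances, so the unbounded loss comes from the offering format.

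We have not located the exact dimension threshold: the case in which the smaller of the two dimensions is two, three, or four remains open. The leading constant in the logarithmic bound is also undetermined. With one single-parameter trader, we know that $e/2$ is optimal in (1), but not whether $1/e$ is optimal for realized GFT.

## References

- [BCKW10] Briest, Chawla, Kleinberg, Weinberg. Pricing randomized allocations. SODA 2010.
- [BCW+26] Bergemann, Cai, Wang, Wu, Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.
- [BCWZ17] Brüstle, Cai, Wu, Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. EC 2017.
- [BRTW26] Babaioff, Rubinstein, Tan, Wang. Approximating gains-from-trade in matching markets. 2026.
- [BWZ26] Bei, Wu, Zhou. The power of simple mechanisms: a tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997.
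- [CDW16] Cai, Devanur, Weinberg. A duality based unified approach to Bayesian mechanism design. STOC 2016.
- [CGMZ21] Cai, Goldner, Ma, Zhao. On multi-dimensional gains from trade maximization. SODA 2021.
- [DMSW22] Deng, Mao, Sivan, Wang. Approximately efficient bilateral trade. STOC 2022.
- [Fei22] Fei. Improved approximation to first-best gains-from-trade. WINE 2022.
- [Har20] Harms. Universal communication, universal graphs, and graph labeling. ITCS 2020.
- [HN19] Hart, Nisan. Selling multiple correlated goods: revenue maximization and menu-size complexity. J. Econ. Theory, 2019.
- [Jo26] Jo. Tighter bounds for the random-offerer mechanism in bilateral trade. arXiv:2607.13959.
- [MS83] Myerson, Satterthwaite. Efficient mechanisms for bilateral trading. J. Econ. Theory, 1983.
- [Mye81] Myerson. Optimal auction design. Math. Oper. Res., 1981.
- [RTZ26] Rubinstein, Tan, Zhou, 2026. Cited as described in [BWZ26] and [BCW+26].
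- [SC26] Shang, Chen. An improved upper bound for the random-offerer mechanism in bilateral trade via recursive hard instances. arXiv:2610.06547.

## A Dual chains for the one-sided benchmarks

*Proof of Proposition 2.1(i).* Fix $c$. For $v\ne v'$, attach a multiplier $\lambda(v,v')\ge0$ to the constraint $U_{v'}\ge U_v+(v'-v)\cdot q_v$. Let $A$ have off-diagonal entries $\lambda(v,v')/f(v)$ and zero row sums. The Lagrangian, which bounds the profit of every feasible solution, is
$$\sum_vf(v)\,(\phi(v)-c)\cdot q_v+\sum_vU_v\big((fA)(v)-f(v)\big).$$
Its supremum over lotteries and $U\ge0$ is finite exactly when $fA\le f$, and then equals $\mathbb E_v[W(\phi(v)-c)]$. The program is feasible and bounded, so strong duality supplies multipliers for which this equals $\pi_S(c)$. The buyer's problem is symmetric. ∎

*Proof of Proposition 2.1(ii).* Write the seller's types as $\bar c+\tau_k\hat c$, with $\hat c\ge0$, $\tau_1<\dots<\tau_n$, and probabilities $g_k$. Let $G_k:=g_1+\dots+g_k$ and $G_0:=0$.

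Let $K$ be the lower convex envelope of $(0,0)$ and the points $(G_k,G_k\tau_k)$. Denote its slope on $[G_{k-1},G_k]$ by $\psi_k$. Put $\delta_0=\delta_n=0$ and
$$\delta_k:=\frac{G_k\tau_k-K(G_k)}{\tau_{k+1}-\tau_k}\ge0\qquad(1\le k<n).$$
Let $B$ move only between neighboring types, with rates
$$g_kB(k,k-1):=G_{k-1}+\delta_{k-1},\qquad g_kB(k,k+1):=\delta_k.$$
Then $(gB)_k=g_k$ for $k<n$ and $(gB)_n=-G_{n-1}$, so $B$ is admissible. Omitting terms with a zero coefficient at the endpoints,
$$g_k\big(\tau_k-(B\tau)_k\big)=g_k\tau_k+(G_{k-1}+\delta_{k-1})(\tau_k-\tau_{k-1})-\delta_k(\tau_{k+1}-\tau_k)=K(G_k)-K(G_{k-1}).$$
Thus the virtual type of the $k$th seller is $\bar c+\psi_k\hat c$.

Fix $v$. Let $z_k$ attain $W(v-\bar c-\psi_k\hat c)$, with a fixed tie-breaking order. The numbers $\eta_k:=\hat c(z_k)$ are nonnegative and nonincreasing, and $\eta_k=\eta_{k+1}$ whenever $\psi_k=\psi_{k+1}$. Set $\eta_{n+1}:=0$, and offer to buy $z_k$ at price
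$$\bar c(z_k)+\sum_{j\ge k}\tau_j(\eta_j-\eta_{j+1}).$$
Type $k$ obtains $\sum_{j\ge i}(\tau_j-\tau_k)(\eta_j-\eta_{j+1})$ from entry $i$. This is maximized, and nonnegative, at $i=k$.

If $\eta_j>\eta_{j+1}$, then $j=n$ or $K$ has a corner at $G_j$. In either case $K(G_j)=G_j\tau_j$. The expected payment beyond the $\bar c$ terms is therefore
$$\sum_jG_j\tau_j(\eta_j-\eta_{j+1})=\sum_jK(G_j)(\eta_j-\eta_{j+1})=\sum_jg_j\psi_j\eta_j.$$
Hence this menu earns at least $\mathbb E_c[W(v-\psi(c))]$. ∎
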